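# Optimal Time for Parallel Stochastic Convex Optimization under Sample-Dependent Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization on $M$ parallel workers when the time to compute a gradient depends on the sample. Let $N=\sqrt{LR^2/\varepsilon}$ and $n=\sigma^2R^2/\varepsilon^2\ge2N$ be the usual numbers of accelerated steps and samples. When the expected loss is $L$-smooth, we determine the minimax running time for every runtime distribution, up to absolute constants in time and accuracy. It is the time to run the slowest $N$ of $n$ samples one after another, plus the total work divided by $M$. Synchronous minibatching attains it, so asynchrony gives no worst-case gain. When every sample loss is $L$-smooth, the serial term can be polynomially smaller. For $n\ge N^2$ it is one extreme runtime plus $N$ times the root-mean-square runtime. A multirate accelerated method attains this serial term, with a squared logarithm on the work term. The lower bounds hold for all randomized algorithms.

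## 1 Introduction

A long document takes longer to differentiate than a short one, and it also has a different gradient. A parallel optimizer that drops late gradients therefore changes its objective. One that waits for them leaves workers idle.

Tyurin and Richtárik (2023) determine the optimal wall-clock time of parallel stochastic optimization with fixed worker speeds. Maranjyan et al. (2025) allow random runtimes and abort slow jobs. Both keep runtimes independent of the gradient noise, as do the delay-adaptive analyses of Mishchenko et al. (2022) and Koloskova et al. (2022). Independence makes slow jobs harmless, because aborting them creates no bias. To our knowledge, the optimal time without this assumption was unknown, as was whether any asynchronous method can beat waiting. We study both questions for smooth convex problems.

Let $Q(u)$ be the runtime exceeded by a fraction $u$ of the samples, and put $\bar Q(u)=\min\{Q(u),Q(1/n)\}$. If the expected loss is smooth, the optimal time is of order

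$$
n\int_0^{N/n}\bar Q(u)\,du+\frac nM\int_0^1\bar Q(u)\,du
$$

(Theorem 1). Adding workers does not reduce the first term. Neither do stale updates, restarts or reuse of samples.

If every sample loss is smooth, rare slow samples carry little curvature and can be consulted less often. Theorem 2 identifies the smaller serial term. Our algorithm gives each runtime class its own update frequency, and each class pays only its own accelerated error (Section 4).

The lower bounds give each sample a hard function whose chain length is inversely proportional to its runtime. All these functions share one good solution, so their errors add. They are aligned in time so that no sample reveals a direction early enough to help with another (Section 5).

## 2 Model and Algorithms

### 2.1 Jobs, Runtimes, and Time Complexity

An instance consists of a dimension $d$ and a distribution of samples $\xi$. Each sample has a differentiable convex loss $f(\cdot;\xi)$ on $\mathbb R^d$ and a runtime $\tau(\xi)\in(0,\infty]$. Losses are integrable, and the goal is to minimize $F=\mathbb Ef(\cdot;\xi)$ over $X=\{x:\|x\|_2\le R\}$. For all $x$,

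$$
\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2. \tag{1}
$$

There are $M$ workers, and communication is free. An algorithm can give an idle worker a *job* $(x,\xi)$, where $x\in X$ and $\xi$ is a fresh sample or any sample drawn earlier. After time $\tau(\xi)$, the job returns $f(x;\xi)$ and $\nabla f(x;\xi)$. A job may be aborted, in which case it returns nothing.

Decisions may use the clock, private randomness and all returns, including those at the current instant. Samples are observed only through jobs. Finitely many jobs start in any bounded interval. The algorithm eventually outputs $\hat x\in X$, with error $F(\hat x)-\min_XF$.

Fix the marginal law $\nu$ of $\tau$. Its dependence on the loss is unrestricted. Call a function $L$-smooth if its gradient is $L$-Lipschitz. We consider two classes of instances with runtime law $\nu$:

- In $\mathcal P_{\rm obj}$, the objective $F$ is $L$-smooth.
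- In $\mathcal P_{\rm samp}\subseteq\mathcal P_{\rm obj}$, every $f(\cdot;\xi)$ is $L$-smooth.

Algorithms know $\nu,L,\sigma$ and $R$. Let $T_{\rm obj}(\delta)$ be the infimum of $t$ such that some algorithm has expected running time at most $t$ and expected error at most $\delta$ on all of $\mathcal P_{\rm obj}$, in every dimension. Define $T_{\rm samp}(\delta)$ likewise. For a target $\varepsilon>0$, put

$$
N=\sqrt{LR^2/\varepsilon},\qquad n=\sigma^2R^2/\varepsilon^2,\qquad\text{and assume } 1\le N\le n/2. \tag{2}
$$

For $L,\sigma>0$, this holds for all sufficiently small $\varepsilon$. For $u\in(0,1)$, define

$$
Q(u)=\inf\{t\ge0:\Pr(\tau>t)\le u\},\qquad \kappa=Q(1/n). \tag{3}
$$

Write $\bar\tau=\min\{\tau,\kappa\}$ and $\bar Q=\min\{Q,\kappa\}$. If $U$ is uniform on $(0,1)$, then $Q(U)$ has law $\nu$. Also $\kappa>0$ and $\Pr(\tau>\kappa)\le1/n$. We assume $\kappa<\infty$, since otherwise error below $\varepsilon$ is unattainable (App. B.4). No moment condition is imposed on $\tau$.

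### 2.2 Capped Minibatching

**Algorithm 1 (capped minibatching).** Run $\lceil N\rceil$ steps of Lan's (2012) accelerated stochastic approximation. Answer each of its gradient queries as follows.

1. Run $B=\lceil n/N\rceil$ fresh jobs at the query point, starting each as soon as a worker is free.
2. Abort any job still running at age $\kappa$.
3. When all $B$ jobs have ended, average the returned gradients. Repeat the batch if none returned.

### 2.3 Multirate Acceleration

The second method minimizes a sum $\phi=\sum_j\phi_j$ in $P$ steps. Component $j$ has a period $\ell_j$ dividing $P$ and a weight $\lambda_j>0$. Its steps are divided into $m_j=P/\ell_j$ consecutive blocks, each of which uses one gradient estimate. Put $A_t=t(t+1)/2$, and $z_t=0$ for $t\le0$.

**Algorithm 2 (multirate acceleration).**

1. For a block $(s,e]$ of component $j$, let $r=\max\{0,s-\ell_j\}$. As soon as $z_r$ is available, request an estimate of $\nabla\phi_j(y)$ at

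$$
y=\frac1{A_e}\Bigl(\sum_{1\le t\le r}t\,z_t+\sum_{r<t\le e}t\,z_{t-2\ell_j}\Bigr). \tag{4}
$$

2. Let $g_{j,t}$ be the estimate for the block of component $j$ that contains $t$. For $t=1,\ldots,P$, wait for these estimates and set

$$
z_t=\operatorname*{argmin}_{z\in X}\ \sum_j\Bigl(t\langle g_{j,t},z\rangle+\frac{\lambda_j}2\|z-z_{t-2\ell_j}\|^2\Bigr). \tag{5}
$$

3. Output $x_P$, where $x_t=A_t^{-1}\sum_{i=1}^t i\,z_i$ and $x_0=0$.

Every iterate in (4) has index at most $r$, so $y$ is available when requested and lies in $X$. Step (5) is one Euclidean projection.

## 3 Guarantees from Runtime Quantiles

Define the serial term and the work term

$$
S=n\int_0^{N/n}\bar Q(u)\,du,\qquad W=\frac{n\,\mathbb E\bar\tau}{M}. \tag{6}
$$

Throughout, $c$ and $C$ are positive absolute constants. In particular, they do not depend on $\nu$ or $M$.

**Theorem 1 (waiting is optimal for smooth objectives).** For every runtime law and every $M$,

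$$
T_{\rm obj}(C\varepsilon)\le C(S+W),\qquad T_{\rm obj}(c\varepsilon)\ge c(S+W). \tag{7}
$$

Algorithm 1 attains the upper bound.

We allow constants in the accuracy because quantiles can jump. Speedup saturates at about $n\mathbb E\bar\tau/S$ workers. For a Pareto tail of index $a>1$, this number has order $(n/N)^{1-1/a}$, compared with $n/N$ for constant runtimes.

### 3.1 Smooth Sample Losses

Write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$, and set

$$
\Lambda=\kappa+\inf_{H\ge0}\Bigl\{N\sqrt{\mathbb E[\bar\tau^2;\bar\tau\le H]}+n\,\mathbb E[\bar\tau;\bar\tau>H]\Bigr\}. \tag{8}
$$

**Theorem 2 (optimal serial time for smooth samples).** For every runtime law and every $M$,

$$
T_{\rm samp}(C\varepsilon)\le C\bigl(\Lambda+W\log^2(4N)\bigr),\qquad T_{\rm samp}(c\varepsilon)\ge c(\Lambda+W). \tag{9}
$$

Algorithm 2, implemented as in App. A.4, attains the upper bound and runs each sample at most twice.

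**Corollary 1 (root-mean-square runtime).** If $n\ge N^2$, equivalently $\varepsilon\le\sigma^2/L$, then

$$
\max\{\kappa,\,N\sqrt{\mathbb E\bar\tau^2}\}\le\Lambda\le\kappa+N\sqrt{\mathbb E\bar\tau^2}.
$$

**Proof.** Take $H=\kappa$ for the upper bound. For any $H$,

$$
N\sqrt{\mathbb E[\bar\tau^2;\bar\tau>H]}\le\sqrt{n\kappa\,\mathbb E[\bar\tau;\bar\tau>H]}\le\kappa+n\,\mathbb E[\bar\tau;\bar\tau>H].
$$

Subadditivity of the square root gives the lower bound. $\square$

If runtimes are independent of losses, capping at the median gives time $O(Q(1/2)(N+n/M))$ (App. A.2). Table 1 compares the three settings.

**Table 1. Serial terms for $n\ge N^2$.** The independent column gives upper bounds. The other two columns are tight. Constants in the Pareto row may depend on $a$.

| Runtime law | Independent runtimes | Dependent, smooth samples | Dependent, smooth objective |
|---|---|---|---|
| General | $NQ(1/2)$ | $\kappa+N\sqrt{\mathbb E\bar\tau^2}$ | $S$ |
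| Exponential with mean one | $N$ | $N+\log n$ | $N\log(n/N)$ |
| $\Pr(\tau>t)=t^{-a}$ for $t\ge1$, with $a>2$ | $N$ | $N+n^{1/a}$ | $N(n/N)^{1/a}$ |
| $\Pr(\tau>t)=1/t$ for $t\ge1$ | $N$ | $n$ | $n\log(eN)$ |
| $D\ge1$ with probability $p\in(N/n,1/2]$, otherwise $1$ | $N$ | $N+D+ND\sqrt p$ | $ND$ |

## 4 One Clock per Component

**Lemma 1 (errors add across clocks).** Let each $\phi_j$ be convex and $L_j$-smooth. Suppose that, conditionally on $z_1,\ldots,z_r$, the estimate requested at (4) has mean $\nabla\phi_j(y)$ and variance at most $v_j>0$. With $\lambda_j=8L_j\ell_j+R^{-1}\sqrt{P^3v_j/(2\ell_j)}$, Algorithm 2 satisfies

$$
\mathbb E\phi(x_P)-\min_X\phi\le\sum_j\Bigl(\frac{16L_jR^2}{m_j^2}+3R\sqrt{\frac{v_j}{m_j}}\Bigr). \tag{10}
$$

Each summand is the accelerated rate for $m_j$ gradient estimates of one function. The constants do not depend on the number of components.

The point (4) predicts $x_e$ by replacing each future iterate with the iterate $2\ell_j$ steps earlier. Its prediction error is thus a weighted sum of the differences $z_t-z_{t-2\ell_j}$. The proximal term in (5) uses the same lag and supplies negative multiples of exactly these squared differences. They absorb both the prediction error and the correlation between the noise and later iterates (App. A.3).

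For Theorem 2, the components are dyadic runtime classes. A class of probability $p$ and runtime $\tau$ is $pL$-smooth and receives about $T/\tau$ estimates in time $T$. The first terms of (10) then sum to order $LR^2\,\mathbb E\tau^2/T^2$, which explains the root mean square. Samples slower than the threshold $H$ in (8) are cheaper to wait for individually.

## 5 Information Limits

In the hard instances, a sample is a uniform variable $U\in(0,1)$ with runtime $Q(U)$. Unmarked integrals are over $(0,1)$.

**Lemma 2 (hard functions on a common clock).** Fix $T\ge\kappa$. Let $w:(0,1)\to[0,\infty)$ be bounded and measurable, and let it vanish wherever $\bar Q<T/(8N)$. Suppose that

$$
T\int w^2/\bar Q\le n. \tag{11}
$$

There is a random instance in dimension $O(MN^5)$ that has runtime law $\nu$, satisfies (1), and has the following properties.

(a) The loss of sample $u$ is smooth with constant $128L\,T^2w(u)/(N^2\bar Q(u)^2)$.

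(b) Any algorithm, with probability at least $3/4$, either runs past time $T$ or has error at least $(\varepsilon/6)\int w$.

Place hidden orthonormal directions at equally spaced times in $[0,2T]$. A sample of runtime $\tau$ groups them into windows of length at most $\tau/2$. Its loss is a smoothed Nemirovski function of the normalized window sums. A job started at time $t$ exposes nothing beyond the first window that lies entirely after $t$, and this window has ended when the job returns.

Disclosing each direction for free at its assigned time therefore makes all returns redundant. At time $T$, the last window of every sample is still unknown. One vector, the negative sum of all directions scaled to norm $R$, beats the output on every sample at once. The serial lower bounds follow by choosing $w$ to meet the relevant smoothness constraint (App. B.5).

**Lemma 3 (finding a slow sample).** Let $T_0=\max\{\kappa/2,W/4\}$. There are two instances in $\mathcal P_{\rm samp}$ such that any algorithm with expected running time at most $T_0/4$ on both has expected error at least $\varepsilon/2$ on one.

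## 6 Related Work

Tyurin and Richtárik (2023) establish optimal time complexities for fixed worker speeds. Maranjyan (2026) presents optimal asynchronous methods in that model. Begunov and Tyurin (2026) show that synchronous SGD on a suitable set of fastest workers is optimal there up to a logarithm. Theorem 1 favors synchrony for a different reason: the slow jobs cannot be avoided.

Heterogeneous-data models tie each local objective to a worker, and hence to a speed (Tyurin and Richtárik, 2023; Mahran et al., 2026; Tyurin, 2026). Their lower bounds are the closest to ours. Here all workers share one data distribution, and the variance bound limits how much rare samples can matter. Dahan et al. (2026) give momentum methods with iteration guarantees under data-dependent delays. Our results concern minimax wall-clock time for a given runtime law.

Algorithm 1 is accelerated minibatching (Cotter et al., 2011; Lan, 2012) with a timeout. Evaluating smooth components at different frequencies is the idea of accelerated gradient sliding (Lan and Ouyang, 2022). Zhang and Jaillet (2025) combine proximal terms at several timescales for distributed optimization. Lemma 1 treats any number of noisy smooth components, with each gradient requested a full period before its use.

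Each individual loss in Lemma 2 is a known type of hard function. The construction is due to Nemirovski (1994), with smoothing in the manner of Guzmán and Nemirovski (2015). Random rotations are standard for parallel lower bounds (Woodworth et al., 2018; Diakonikolas and Guzmán, 2019). Arjevani et al. (2023) hide progress in rare samples. Disclosing hidden information on a fixed schedule, before any report can carry it, is the device of Han's (2026, Thm. 7) multiscale lower bound for delayed bandits. The new ingredient here is the family of nested windows with a common good solution.

## 7 Conclusion and Limitations

When runtimes may depend on samples, synchronous minibatching is minimax optimal for smooth convex objectives under every runtime law. Smoothness of the individual losses permits a smaller serial time, which multirate acceleration attains.

Theorem 2 leaves a factor $\log^2(4N)$ on the work term. We do not cover the nearly noiseless regime $n<2N$. The algorithms use the runtime law and the problem constants, and the serial lower bounds require high dimension. Nonconvex losses, communication costs and runtimes that depend on the query point are outside our model.

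## Appendix A. Upper-Bound Proofs

**Roadmap.** A.1 bounds the bias of the cap, and A.2 analyzes Algorithm 1. A.3 proves Lemma 1, and A.4–A.6 apply it to runtime classes. Appendix B proves the lower bounds.

We use two published results.

- **Lan (2012).** Consider a convex $L'$-smooth function and conditionally unbiased gradient estimates of variance at most $v$. Accelerated stochastic approximation with $P$ queries in $X$ has expected error $O(L'R^2/P^2+R\sqrt{v/P})$ over $X$.
- **Graham (1969).** Consider jobs with precedence constraints on $M$ workers. If no worker idles while a job is available, the completion time is at most the total work divided by $M$, plus the length of the longest chain. The latter equals the completion time with unlimited workers.

### A.1 The cost of capping

Let $p=\Pr(\tau>\kappa)\le1/n\le1/2$ and $\phi=\mathbb E[f(\cdot;\xi);\tau\le\kappa]$. Cauchy–Schwarz and (1) give, at every point,

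$$
\|\nabla\phi-(1-p)\nabla F\|=\bigl\|\mathbb E[\nabla f-\nabla F;\tau>\kappa]\bigr\|\le\sigma\sqrt p\le\varepsilon/R.
$$

Integrate along the segment from a minimizer of $F$ on $X$ to a point $x\in X$. The segment has length at most $2R$, so

$$
F(x)-\min_XF\le2\bigl(\phi(x)-\min_X\phi\bigr)+4\varepsilon. \tag{A1}
$$

### A.2 The upper bound in Theorem 1

Both $\phi$ and $F-\phi$ are convex. The Bregman divergence of $\phi$ therefore lies between zero and that of $F$, which implies that $\phi$ is $L$-smooth. Hence $F_\kappa=\phi/(1-p)$ is $2L$-smooth.

Conditionally on the number $Z$ of returns in a batch, the returned gradients are independent. They have mean $\nabla F_\kappa$ and variance at most $2\sigma^2$. Since $Z$ is binomial with parameters $B$ and $1-p$,

$$
\mathbb E[1/Z\mid Z\ge1]\le4\,\mathbb E\frac1{Z+1}\le\frac4{(B+1)(1-p)}\le\frac8B.
$$

Lan's bound with $v=16\sigma^2/B$ gives error $O(\varepsilon)$ for $F_\kappa$. By (A1), the same holds for $F$.

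Put $h=\bar Q(N/n)$. Then $\mathbb E(\bar\tau-h)_+=(S-Nh)/n$. Using $B\le2n/N$,

$$
\mathbb E\max_{i\le B}\bar\tau_i\le h+B\,\mathbb E(\bar\tau-h)_+\le2S/N.
$$

Graham's bound gives expected time at most $2(S+W)/N$ per batch. There are at most $2N$ steps, each using at most two batches in expectation. By Wald's identity, the expected total time is at most $8(S+W)$.

If runtimes are independent of losses, use the cap $Q(1/2)$. Then $p\le1/2$, and the conditional objective equals $F$. The same argument gives error $O(\varepsilon)$ in expected time $O(Q(1/2)(N+n/M))$.

### A.3 Proof of Lemma 1

Let $x^\star$ minimize $\phi$ on $X$. Put $\delta_{j,t}=z_t-z_{t-2\ell_j}$ and $\eta_j=\lambda_j-8L_j\ell_j$.

Fix a block $(s,e]$ of component $j$, with query point $y$. Bound $\phi_j(x_e)$ above by smoothness at $y$. Bound $\phi_j(x_s)$ and $\phi_j(x^\star)$ below by the tangent at $y$. This gives

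$$
\begin{aligned}
&A_e\phi_j(x_e)-A_s\phi_j(x_s)-(A_e-A_s)\phi_j(x^\star)\\
&\qquad\le\sum_{s<t\le e}t\langle\nabla\phi_j(y),z_t-x^\star\rangle+\frac{L_jA_e}2\|x_e-y\|^2.
\end{aligned}\tag{A2}
$$

By (4), $A_e(x_e-y)=\sum_{r<t\le e}t\,\delta_{j,t}$. This sum has at most $2\ell_j$ terms, and $e^2\le2A_e$. The last term of (A2) is therefore at most $2L_j\ell_j\sum_{r<t\le e}\|\delta_{j,t}\|^2$.

For each $j$, a step $t$ lies in at most two of the windows $(r,e]$. Write $\zeta_{j,t}=\nabla\phi_j(y)-g_{j,t}$, where $y$ belongs to the block containing $t$. Summing (A2) over blocks and components yields

$$
A_P\bigl(\phi(x_P)-\phi(x^\star)\bigr)\le\sum_{j,t}t\langle g_{j,t}+\zeta_{j,t},z_t-x^\star\rangle+\sum_{j,t}4L_j\ell_j\|\delta_{j,t}\|^2. \tag{A3}
$$

The optimality condition for (5) gives

$$
\sum_jt\langle g_{j,t},z_t-x^\star\rangle\le\sum_j\frac{\lambda_j}2\Bigl(\|x^\star-z_{t-2\ell_j}\|^2-\|x^\star-z_t\|^2-\|\delta_{j,t}\|^2\Bigr).
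$$

For each $j$, the first two squared distances telescope over $t$ with lag $2\ell_j$. At most $2\ell_j$ positive terms remain, each equal to $\|x^\star\|^2\le R^2$. Thus

$$
\sum_{j,t}t\langle g_{j,t},z_t-x^\star\rangle\le\sum_j\lambda_j\ell_jR^2-\sum_{j,t}\frac{\lambda_j}2\|\delta_{j,t}\|^2. \tag{A4}
$$

For the noise, Young's inequality gives

$$
t\langle\zeta_{j,t},z_t-x^\star\rangle\le t\langle\zeta_{j,t},z_{t-2\ell_j}-x^\star\rangle+\frac{t^2\|\zeta_{j,t}\|^2}{2\eta_j}+\frac{\eta_j}2\|\delta_{j,t}\|^2. \tag{A5}
$$

The first term on the right has mean zero because $t-2\ell_j\le r$. Substitute (A4) and (A5) into (A3). The coefficients of $\|\delta_{j,t}\|^2$ cancel, leaving

$$
A_P\,\mathbb E\bigl[\phi(x_P)-\phi(x^\star)\bigr]\le\sum_j\Bigl(8L_j\ell_j^2R^2+\eta_j\ell_jR^2+\frac{P^3v_j}{2\eta_j}\Bigr).
$$

The last two terms sum to $R\sqrt{2P^3v_j\ell_j}$. Dividing by $A_P\ge P^2/2$ proves (10). $\square$

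### A.4 Runtime classes and their estimates

Since $\kappa>0$, we can fix $H$ such that the expression in braces in (8) is at most $\Lambda$. Let $P=2^K$ satisfy $N\le P<2N$, and put $h=4\Lambda/N$. Partition the samples with $\tau\le\kappa$ as follows.

- If $\tau\le H$, the class is the least integer $j\ge0$ with $\tau\le2^jh$. It satisfies $j\le K$ because $Ph\ge\kappa$. Set $\ell_j=2^j$ and $n_j=(K+1)^2n$.
- If $\tau>H$, the class is $*$. Set $\ell_*=1$ and $n_*=n$.

Let $p_j$ be the probability of class $j$, and let $\phi_j=\mathbb E[f(\cdot;\xi);\text{class }j]$. Then $\phi_j$ is convex and $p_jL$-smooth, and $\sum_j\phi_j$ is the function $\phi$ of A.1. In a numbered class, $\ell_j^2\le1+4\tau^2/h^2$. Summing over all classes gives

$$
\sum_jp_j\ell_j^2\le1+\frac{4(\Lambda/N)^2}{h^2}=\frac54. \tag{A6}
$$

Call a sample *quick* if $\tau\le\min\{h,\kappa\}$. This has probability at least $1/2$. For $h\ge\kappa$, use $\Pr(\tau>\kappa)\le1/n$. For $h<\kappa$, apply Markov's inequality on each side of $H$:

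$$
\Pr(\tau>h)=\Pr(\bar\tau>h)\le\frac{(\Lambda/N)^2}{h^2}+\frac{\Lambda/n}h\le\frac1{16}+\frac18.
$$

**Timing pass.** Run the following samples at the origin with cap $\kappa$, and record only their runtimes.

1. Draw a Poisson number of samples with mean $(K+1)^2n$. Keep those in numbered classes.
2. Independently, draw a Poisson number with mean $n$. Keep those in class $*$.
3. Draw batches of $6P$ samples until one batch contains at least $3P$ quick samples. Each batch succeeds with probability at least $1/2$.

Assign each sample kept in steps 1–2 to a uniformly random block of its class. There are fewer than $3P$ blocks in total, so each block can also receive its own quick sample $\xi_0$ from step 3.

By Poisson splitting, the contents of different blocks are independent. Apart from $\xi_0$, a block of class $j$ holds a Poisson number, with mean $p_jn_j/m_j$, of independent samples from that class.

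**Main pass.** Run Algorithm 2. When a block $\mathcal B$ of class $j$ is requested at $y$, release one job at $y$ for each of its samples, including $\xi_0$. Idle workers take released jobs in any order. The estimate is

$$
g=p_j\nabla f(y;\xi_0)+\frac{m_j}{n_j}\sum_{\xi\in\mathcal B}\bigl(\nabla f(y;\xi)-\nabla f(y;\xi_0)\bigr). \tag{A7}
$$

### A.5 Error in Theorem 2

By induction, $z_1,\ldots,z_r$ depend only on the contents of blocks that contain a step in $\{1,\ldots,r\}$. They do not depend on the order in which jobs are executed. A block requested after $z_r$ contains no such step, so its contents are independent of these iterates.

Condition on the iterates and on $\xi_0$. The compound Poisson formulas show that (A7) has mean $\nabla\phi_j(y)$ and variance

$$
\frac{m_j}{n_j}\,\mathbb E_\xi\bigl[\|\nabla f(y;\xi)-\nabla f(y;\xi_0)\|^2;\text{class }j\bigr]
\le\frac{m_j}{n_j}\bigl(2\sigma^2+2\|\nabla f(y;\xi_0)-\nabla F(y)\|^2\bigr).
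$$

Quick samples have probability at least $1/2$, so the last squared norm has mean at most $2\sigma^2$. Lemma 1 therefore applies with $L_j=p_jL$ and $v_j=6\sigma^2m_j/n_j$. Using (A6),

$$
\mathbb E\phi(x_P)-\min_X\phi\le\frac{20LR^2}{P^2}+3\sqrt6\,\sigma R\Bigl(\frac{K+1}{(K+1)\sqrt n}+\frac1{\sqrt n}\Bigr)\le35\varepsilon.
$$

By (A1), the expected error for $F$ is at most $74\varepsilon$.

### A.6 Time in Theorem 2

Since $P\le n$, the timing pass has expected work $O((K+1)^2n\,\mathbb E\bar\tau)$. By Graham's bound, it takes expected time $O(\kappa+(K+1)^2W)$. The main pass reruns each completed sample at most once, so its work is no larger.

It remains to bound the longest chain in the main pass. Let $Y_t$ be the total runtime of the samples from step 2 of the timing pass that were assigned to steps $1,\ldots,t$. We claim that, with unlimited workers, $z_t$ is available by time $\kappa+th+Y_t$.

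Consider a block $(s,e]$ containing $t$. If $r=0$, its jobs end by time $\kappa$. Otherwise $r=s-\ell_j$, and by induction its jobs start by time $\kappa+rh+Y_r$. A quick job or a job from a numbered class lasts at most $\ell_jh\le(t-r)h$. Any other job is assigned to step $t$ and lasts at most $Y_t-Y_r$. This proves the claim.

Now $Ph\le8\Lambda$ and $\mathbb EY_P\le n\,\mathbb E[\bar\tau;\bar\tau>H]\le\Lambda$. The expected longest chain is therefore at most $10\Lambda$. Graham's bound and $K+1\le\log_2(4N)$ give the upper bound in (9). $\square$

## Appendix B. Lower-Bound Proofs

### B.1 A smooth chain

For an integer $m\ge1$, put $\mu_m=R/(6m^{3/2})$. For $a\in\mathbb R^m$, define

$$
\psi_m(a)=\max_{\alpha}\Bigl\{\sum_{b=1}^m\alpha_b(a_b-2b\mu_m)-\frac{\mu_m}2\|\alpha\|^2\Bigr\}, \tag{B1}
$$

where $\alpha$ ranges over the probability simplex. The gradient of $\psi_m$ is the maximizer, which is the projection of $((a_b-2b\mu_m)/\mu_m)_b$ onto the simplex. Hence $\psi_m$ is convex, $1$-Lipschitz and $(1/\mu_m)$-smooth.

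Let $\psi_m^{(q)}$ be the same maximum with $\alpha$ supported on $\{1,\ldots,q\}$. It depends only on $a_1,\ldots,a_q$. We have

$$
|a_b|\le\mu_m/2\ \text{ for all }b\ge q
\quad\Longrightarrow\quad
\psi_m(a)=\psi_m^{(q)}(a),\quad\nabla\psi_m(a)=\nabla\psi_m^{(q)}(a). \tag{B2}
$$

Indeed, the maximizer in (B1) has the form $\alpha_b=(a_b-2b\mu_m-\gamma)_+/\mu_m$ for some $\gamma$. Since $\alpha_q\le1$, we have $\gamma\ge a_q-(2q+1)\mu_m\ge-(2q+3/2)\mu_m$. For $b>q$, we have $a_b-2b\mu_m\le-(2q+3/2)\mu_m$, so $\alpha_b=0$.

Taking $\alpha$ to be the last vertex of the simplex also gives

$$
|a_m|\le\mu_m/2\quad\Longrightarrow\quad\psi_m(a)\ge-(2m+1)\mu_m\ge-\frac R{2\sqrt m}. \tag{B3}
$$

### B.2 The instance for Lemma 2

If $w(u)=0$, set $f(\cdot;u)=0$. Otherwise call $u$ *active*, and let $m(u)$ be the power of two satisfying

$$
4T/\bar Q(u)\le m(u)<8T/\bar Q(u). \tag{B4}
$$

Then $4\le m(u)<64N$. Let $J$ be the largest power of two below $64N$, so that every $m(u)$ divides $J$. Put $d=J+576(M+1)J^5$, and draw a uniformly random orthonormal frame $e_1,\ldots,e_J$ in $\mathbb R^d$. For $m$ dividing $J$, define the orthonormal window vectors

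$$
v_{m,b}=\sqrt{m/J}\sum_{(b-1)J/m<j\le bJ/m}e_j,\qquad b=1,\ldots,m.
$$

For an active sample with $m=m(u)$, set

$$
f(x;u)=G(u)\,\psi_m\bigl(\langle v_{m,1},x\rangle,\ldots,\langle v_{m,m},x\rangle\bigr),\qquad G(u)=\frac{\varepsilon w(u)\sqrt m}{3R}. \tag{B5}
$$

Put $G=0$ on inactive samples. By (B4) and (11),

$$
\mathbb E\|\nabla f(x;U)\|^2\le\int G^2\le\frac{\varepsilon^2T}{R^2}\int\frac{w^2}{\bar Q}\le\sigma^2,
$$

so (1) holds. The smoothness constant of (B5) is $G(u)/\mu_m=2\varepsilon w(u)m^2/R^2$. Together with (B4) and $\varepsilon/R^2=L/N^2$, this proves part (a) for every frame.

Let $\bar x=-(R/\sqrt J)\sum_je_j\in X$. For all $m$ and $b$, we have $\langle v_{m,b},\bar x\rangle=-R/\sqrt m$. Hence every active sample satisfies

$$
f(\bar x;u)\le-G(u)R/\sqrt{m(u)}. \tag{B6}
$$

### B.3 No return is ahead of the clock

Fix the algorithm's random seed and the sequence of fresh samples. Both are independent of the frame. Put $\omega=2T/J$.

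Define an *ideal run* up to time $T$ by changing the answers of active jobs. Suppose that such a job starts in $((i-1)\omega,i\omega]$, where $0\le i\le J/2$, and that its sample has $m(u)=m$. In the ideal run, it returns the value and gradient of (B5) with $\psi_m$ replaced by $\psi_m^{(q)}$, where

$$
q=\lceil im/J\rceil+1\le m.
$$

Runtimes are unchanged.

Given the query point, this answer depends only on the vectors $e_j$ with $j\le qJ/m\le i-1+2J/m$. By (B4), it arrives after time

$$
(i-1)\omega+4T/m=(i-1+2J/m)\,\omega.
$$

Induction over the returns now shows that the ideal run through any time $t\le T$ depends on the frame only through $\{e_j:j\omega\le t\}$.

Let $\mathcal Y_i$ contain the query points of the jobs that are running in the ideal run just after the decisions at time $i\omega$. If that run has produced an output by time $T$, add the output to $\mathcal Y_{J/2}$. Each $\mathcal Y_i$ has at most $M+1$ points and is determined by $e_1,\ldots,e_i$.

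Given these vectors, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. Therefore

$$
\mathbb E\sum_{i=0}^{J/2}\sum_{x\in\mathcal Y_i}\sum_{j>i}\langle e_j,x\rangle^2\le\frac{J^2(M+1)R^2}{d-J}=\frac14\Bigl(\frac{\mu_J}2\Bigr)^2.
$$

By Markov's inequality, the sum is at most $(\mu_J/2)^2$ on an event $E$ of probability at least $3/4$. On $E$,

$$
|\langle v_{m,b},x\rangle|\le\mu_J/2\le\mu_m/2\qquad\text{whenever }x\in\mathcal Y_i\text{ and }(b-1)J/m\ge i. \tag{B7}
$$

An active job that returns has run for at least $4T/m\ge2\omega$. If it started in $((i-1)\omega,i\omega]$, its query point therefore belongs to $\mathcal Y_i$. On $E$, (B7) holds for all $b\ge q$, so (B2) shows that its ideal answer is the true answer. The real and ideal runs thus coincide through time $T$ on $E$.

Suppose that $E$ holds and the output $\hat x$ is produced by time $T$. Since $m\ge4$, (B7) applies with $i=J/2$ and $b=m$. By (B3) and (B6), every active sample satisfies

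$$
f(\hat x;u)-f(\bar x;u)\ge\frac{G(u)R}{2\sqrt{m(u)}}=\frac{\varepsilon w(u)}6.
$$

Integrating over $u$ proves part (b) of Lemma 2. $\square$

### B.4 Proof of Lemma 3

Take $d=1$, and call a sample *rare* if $u\le1/n$. The two instances are

$$
f_\pm(x;u)=\pm\sigma\sqrt n\,x\,\mathbf 1\{u\le1/n\}.
$$

The losses are linear and satisfy (1). Their means are $F_\pm(x)=\pm\varepsilon x/R$, so the two errors of any output sum to $2\varepsilon$. With common seeds and samples, the two runs coincide until a rare sample returns. Rare samples have runtime at least $\kappa$. In particular, if $\kappa=\infty$, one of the expected errors is at least $\varepsilon$.

We show that a rare sample returns by time $T_0$ with probability at most $1/4$. This is immediate if $T_0=\kappa/2$, so assume $T_0=W/4$ and consider the instance $f_+$.

Let $U_1,U_2,\ldots$ be the fresh samples in order. Consider the modified run in which $U_i$ is replaced by $1/n$, whose runtime is $\kappa$. Let $C_i$ be the event that sample $i$ returns by time $T_0$ in that run. This event is independent of $U_i$. The real and modified runs agree until a job on sample $i$ first reaches age $\bar Q(U_i)$. There are two consequences.

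- If sample $i$ is rare and returns by time $T_0$, then $C_i$ holds.
- If $C_i$ holds, the real run spends at least $\bar Q(U_i)$ worker time on sample $i$ by time $T_0$.

The second gives $\sum_i\Pr(C_i)\,\mathbb E\bar\tau\le MT_0$. By the first, the probability of a rare return by time $T_0$ is at most

$$
\frac1n\sum_i\Pr(C_i)\le\frac{MT_0}{n\,\mathbb E\bar\tau}=\frac14.
$$

By Markov's inequality, the algorithm runs past $T_0$ with probability at most $1/4$. With probability at least $1/2$, the two runs therefore produce the same output. Their expected errors sum to at least $\varepsilon$. $\square$

### B.5 The lower bounds in Theorems 1 and 2

Suppose that the instances of Lemma 2 belong to a class on which an algorithm has expected running time at most $T/4$. Markov's inequality and part (b) show that its expected error, averaged over the frame, is at least

$$
\frac\varepsilon{12}\int w. \tag{B8}
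$$

The same bound then holds for some fixed frame. Lemma 3 supplies the terms $W$ and $\kappa$ in both theorems, so it remains to choose $T$ and $w$.

**Smooth objectives.** Take $T=S$. Since $N\ge1$ and $\bar Q=\kappa$ on $(0,1/n]$, we have $T\ge\kappa$. Set

$$
A=\{u\le N/n:\bar Q(u)\ge S/(2N)\},\qquad w=\frac{n\bar Q\,\mathbf 1_A}{256\,S}.
$$

The rest of $(0,N/n]$ contributes at most $S/2$ to $S$. Hence $1/512\le\int w\le1/256$. Condition (11) holds because $T\int w^2/\bar Q=(n/256)\int w$.

The smoothness constant of $F$ is at most the average of the constants in Lemma 2(a). This average is

$$
\frac{LSn}{2N^2}\int_A\frac{du}{\bar Q(u)}\le\frac{LSn}{2N^2}\cdot\frac Nn\cdot\frac{2N}S=L.
$$

The instances thus belong to $\mathcal P_{\rm obj}$, and (B8) gives $T_{\rm obj}(c\varepsilon)\ge S/4$. Together with Lemma 3, this proves the lower bound in (7).

**Smooth samples.** If $\kappa\ge\Lambda/2$, Lemma 3 suffices. Otherwise take $T=\Lambda\ge\kappa$ and $H=nT/N^2$, and put

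$$
a=\frac NT\sqrt{\mathbb E[\bar\tau^2;\bar\tau\le H]},\qquad b=\frac nT\,\mathbb E[\bar\tau;\bar\tau>H].
$$

Definition (8) gives $a+b\ge1/2$, so $a^2+b\ge1/16$. The function

$$
w_0=\min\{N^2\bar Q^2/T^2,\ n\bar Q/T\}
$$

switches branches at $\bar Q=H$, so $\int w_0=a^2+b$. Let $w_1=w_0\mathbf 1\{\bar Q\ge T/(8N)\}$. This truncation removes at most $1/64$ from the integral, leaving $\int w_1\ge1/32$. Set

$$
w=\frac{w_1}{4096\int w_1}.
$$

Then $w\le w_0/128$ and $\int w=1/4096$. By Lemma 2(a), the first branch of $w_0$ makes every sample loss $L$-smooth. The second branch gives $Tw^2/\bar Q\le nw$, which implies (11).

The instances thus belong to $\mathcal P_{\rm samp}$, and (B8) gives $T_{\rm samp}(c\varepsilon)\ge\Lambda/4$. Together with Lemma 3, this proves the lower bound in (9). $\square$
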